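# THE COST OF AVOIDING BRANCHES IN DETERMINISTIC SECOND ORDER MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A trust-region step can jump under an arbitrarily small change in the data. This report measures how much of this discontinuity is unavoidable. If the sparsity graph of the Hessian has treewidth $\tau$, then exactly $\tau+2$ continuous cases are needed to obtain any fixed fraction $\gamma\in(0,1)$ of the optimal model decrease on all instances where a decrease is possible.

Over a whole minimization the effect is far larger. Consider smooth functions on $\mathbb R^n$ with $L$-Lipschitz Hessian and $f(x_0)-\inf f\le D$, and put $T=DL^{1/2}\varepsilon^{-3/2}$. A trust-region iteration satisfies the first and second order necessary conditions, to tolerances $\varepsilon$ and $(L\varepsilon)^{1/2}$, within $O(T)$ steps. When $n\ge T^2$, every deterministic method whose iterates depend continuously on $f$ needs $2^{\Omega(T)}$ steps in the worst case, whatever information about $f$ it uses. For fixed $n$ the best such method needs $\Theta(T^n)$ steps in the worst case, which is the cost of a grid search.

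## 1. Introduction

The principal theoretical reason for using second derivatives in a globally convergent minimization method is that they allow the iteration to leave saddle points. Sorensen [17] established this for the trust-region modification of Newton's method, and also drew attention to a drawback. When the gradient is orthogonal to the eigenspace of the most negative eigenvalue, the model may have several constrained minimizers, and a minute perturbation can move the step from one to another. This situation is now called the hard case. Sorensen proposed a better posed system of equations for the step, but left its safeguarding open. Moré and Sorensen [12] later gave a reliable procedure containing special tests for the hard case.

It is natural to ask whether a better method could retain the second order guarantee and dispense with the jumps. We shall show that a deterministic method can do so only at an exponential cost in the worst case. The obstruction is topological, so it applies to methods with arbitrary memory, derivatives of any order, or complete knowledge of the objective.

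Several earlier results bear on this question. The gradient method avoids strict saddle points from almost every start [10], but Du et al. [6] showed that it may take exponential time. Random perturbations restore a polynomial bound [7]. Cubic regularization [13] and suitable trust-region methods [4] have deterministic polynomial bounds, and their steps are discontinuous. The example in [6] concerns one particular iteration. Lower bounds for general methods, such as that of Carmon, Duchi, Hinder, and Sidford [1] and the bound for deterministic Hessian-vector methods in [5], work by hiding information and are polynomial. They do not distinguish continuous methods from discontinuous ones.

The use of topology to count the branches of an algorithm is due to Smale [16]. Novak and Woźniakowski [14] studied this count for zero finding, and Ziegler [18] studied a related notion of discrete advice in linear algebra. Fixed point arguments similar to our Lemma (4.1) have been used to prove instability in learning [2]. A different connection between treewidth and least eigenvalues was found by Colin de Verdière [3].

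Section 2 gives the exact number of cases in a single step, for every sparsity pattern. Section 3 states the main result, Theorem (3.2), and proves its upper bounds. The lower bounds are proved in Section 4. Section 5 draws consequences for safeguards, pivoting, and randomization.

## 2. Cases in Constrained Quadratic Minimization

We say that a map *has $k$ cases* if its domain is a union of $k$ sets such that the restriction of the map to each set is continuous. The sets may be arbitrary. For example, a program made of continuous operations and tests has $k$ cases if it has at most $k$ execution paths. Throughout, $\|\cdot\|$ is the 2-norm and $\lambda_1\le\lambda_2\le\cdots$ are the eigenvalues of the symmetric matrix under discussion.

Let $\Gamma$ be a graph on $\{1,\dots,n\}$. Let $\mathcal S(\Gamma)$ consist of the real symmetric matrices whose off-diagonal entries vanish outside the edges of $\Gamma$. After scaling the radius to one, the subproblem is

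$$(2.1)\qquad \psi^*=\min\{\psi(w):\|w\|\le1\},\qquad \psi(w)=g^Tw+\tfrac12w^TBw .$$

Let $\Omega$ be the set of pairs $(B,g)\in\mathcal S(\Gamma)\times\mathbb R^n$ with $\psi^*<0$. This excludes only the pairs with $g=0$ and $B\succeq0$, where the minimization would stop. A *step rule* is a map $p$ from $\Omega$ to the unit ball.

A $\tau$-tree is obtained from a clique on $\tau+1$ vertices by repeatedly joining a new vertex to an existing clique of $\tau$ vertices. The *treewidth* of $\Gamma$ is the least $\tau$ for which $\Gamma$ is a spanning subgraph of a $\tau$-tree.

**Theorem (2.2):** Let $\Gamma$ have treewidth $\tau$.

(i) A step rule with $\psi(p)<0$ throughout $\Omega$ cannot have fewer than $\tau+2$ cases.

(ii) For every $\gamma\in(0,1)$ there is a step rule with $\tau+2$ cases such that $\psi(p)\le\gamma\psi^*$ throughout $\Omega$.

Thus diagonal models need two cases, tridiagonal models of order at least two need three, and dense models need $n+1$.

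For part (i) we use two known results. The Borsuk–Ulam theorem [11] states that a continuous odd map from the sphere $S^m$ to $\mathbb R^k\setminus\{0\}$ exists only if $k\ge m+1$. The theorem of Seymour and Thomas [15] provides, in a graph of treewidth $\tau$, a *haven*. This assigns to each set $X$ of at most $\tau$ vertices a connected component $H(X)$ of $\Gamma-X$, in such a way that $X\subset Y$ implies $H(Y)\subset H(X)$.

**Lemma (2.3):** There are continuous maps $B:S^\tau\to\mathcal S(\Gamma)$ and $q:S^\tau\to S^{n-1}$, with $B$ even and $q$ odd, such that $B(x)q(x)=-q(x)$ and $B(x)$ is positive definite on $q(x)^\perp$.

**Proof:** For $x=(x_0,\dots,x_\tau)\in S^\tau$ put $v_i(x)=\sum_jx_ji^j$, $1\le i\le n$. At most $\tau$ of these numbers vanish. By compactness there is an $s_0>0$ such that
$$X_s(x)=\{i:|v_i(x)|\le s\}$$
has at most $\tau$ elements for all $x$ and all $0\le s\le s_0$. Write $H_s=H(X_s(x))$ and $\sigma_i=\operatorname{sign}v_i(x)$. Define $A(x)\in\mathcal S(\Gamma)$ by

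$$w^TA(x)w=\frac1{s_0}\int_0^{s_0}\Big[\sum_{ij\text{ an edge within }H_s}(\sigma_iw_i-\sigma_jw_j)^2+\sum_{i\notin H_s}w_i^2\Big]\,ds .$$

The map $A$ is even. If $s>0$ differs from every $|v_i(x)|$, the integrand is unchanged under small changes of $x$. Hence $A$ is continuous by dominated convergence.

We have $H_s\subset H_0$ for all $s$, with equality for small $s$. Therefore $A(x)$ is the direct sum of an identity matrix and a block on $H_0$. After the sign change $w_i\mapsto\sigma_iw_i$, that block is irreducible and has nonpositive off-diagonal entries. Its least eigenvalue is less than one, as the test vector $(\sigma_i)_{i\in H_0}$ shows.

By the Perron–Frobenius theorem, $\lambda_1(A(x))$ is simple and has a unit eigenvector $q(x)$ supported on $H_0$ with signs $\sigma_i$. This eigenvector is determined by $q(x)^Tv(x)>0$, so it is continuous and odd. Take
$$B=\frac{2A-(\lambda_1+\lambda_2)I}{\lambda_2-\lambda_1},$$
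or $B=-1$ when $n=1$. □

**Proof of Theorem (2.2)(i):** To each $y=(x,t)\in S^\tau\times[-1,1]$ associate the instance $(B(x),tq(x))\in\Omega$. The points $y$ and $-y$ give the same instance, and hence the same step $p$. It follows that $\xi(y)=q(x)^Tp$ is odd. Moreover,
$$0>\psi(p)\ge t\xi-\tfrac12\xi^2,\qquad |\xi|\le1 .$$
Thus $\xi$ never vanishes, $\xi<0$ on $P=\{t=1\}$, and $\xi>0$ on $-P$.

Suppose the rule has $k$ cases. Let $A_i$ be the set of $y$ whose instance belongs to case $i$ and for which $\xi(y)<0$. Define
$$\phi_i(y)=\operatorname{dist}\big(y,-(A_i\cup P)\big)-\operatorname{dist}\big(y,A_i\cup P\big).$$
This function is continuous and odd, and it is nonnegative on $P$. It is positive on $A_i$, because $\xi$ is continuous within case $i$ and $A_i$ misses the closed set $-P$. The sets $\pm A_i$ cover the cylinder, so $\phi=(\phi_1,\dots,\phi_k)$ never vanishes.

Extend $\phi$ over the top of the cylinder by
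$$\phi(rx,1)=r\phi(x,1)+(1-r)(1,\dots,1),\qquad 0\le r\le1,$$
and over the bottom by oddness. The extension has no zero. The closed cylinder is identified with $S^{\tau+1}$ by radial projection, so $k\ge\tau+2$. □

The next proof uses the boundary correction of [12] and a continuous form of the low rank completion for graphs of bounded treewidth (see [9]).

**Proof of Theorem (2.2)(ii):** Put
$$e=(1-\gamma)|\psi^*|,\qquad \Lambda=\|B\|+2\|g\|+2e,\qquad \mu=\frac{e^2}{2n\Lambda}\le\frac e{4n}.$$
These are positive continuous functions on $\Omega$. With $B_\lambda=B+\lambda I$ and $m=-B_\lambda^{-1}g$, determine $\lambda>\max(0,-\lambda_1)$ from

$$(2.4)\qquad \|m\|^2+\mu\operatorname{tr}B_\lambda^{-1}+\mu/\lambda=1 .$$

The left side decreases strictly from $+\infty$ to zero and is less than one at $\Lambda$. Hence the root is unique, continuous in the data, and less than $\Lambda$. Completing the square gives

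$$(2.5)\qquad \psi(w)=d+\tfrac12(w-m)^TB_\lambda(w-m)+\tfrac\lambda2(1-\|w\|^2),$$

where $d$ does not depend on $w$. The last two terms are nonnegative on the unit ball, so $d\le\psi^*$.

Let $\Sigma=\mu B_\lambda^{-1}$, and embed $\Gamma$ in a $\tau$-tree. We construct $Z\in\mathbb R^{n\times(\tau+1)}$ so that $ZZ^T$ agrees with $\Sigma$ on the diagonal and on the edges of the $\tau$-tree. On the initial clique use the Cholesky factor. When a new vertex is added, the rows of its $\tau$ neighbors are independent, since $\Sigma$ is positive definite. Exactly two vectors have the required length and the required inner products with these rows, and they lie on opposite sides of their span. Choose the one giving a positive determinant with those rows. The resulting $Z$ is continuous in $\Sigma$. Its columns satisfy

$$(2.6)\qquad \sum_iz_i^TB_\lambda z_i=\operatorname{tr}(B_\lambda\Sigma)=n\mu,\qquad \sum_i\|z_i\|^2=\operatorname{tr}\Sigma .$$

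Put $r=1-\|m\|^2>0$. If $\lambda r\le2e$, take $p=m$. Then (2.5) gives $\psi(p)\le\psi^*+e=\gamma\psi^*$.

Otherwise (2.4) gives $\operatorname{tr}\Sigma=r-\mu/\lambda>r/2$. By (2.6) some nonzero column satisfies $z_i^TB_\lambda z_i\le(2n\mu/r)\|z_i\|^2$. Take the first such column and put $p=m+\theta z_i/\|z_i\|$, where $\theta$ is the positive root of $\|p\|=1$. Since $\theta\le2$,
$$\psi(p)-\psi^*\le 4n\mu/r\le 2n\mu\Lambda/e=e .$$
The step is continuous for each fixed choice of $i$, so there are $1+(\tau+1)$ cases. □

## 3. Modified Newton Iterations With and Without Branches

Theorem (2.2) alone does not rule out an efficient continuous method. One might try the alternatives in turn, or perturb the iterates on a fixed schedule. We therefore consider the minimization as a whole.

Suppose $f$ has an $L$-Lipschitz Hessian and $f(x_0)-\inf f\le D$. We seek a point with $\|\nabla f\|\le\varepsilon$ and $\nabla^2f\succeq-(L\varepsilon)^{1/2}I$. Replacing $f$ by $f(x_0+sx)/(Ls^3)$, with $s=(\varepsilon/L)^{1/2}$, leaves the single parameter $T=DL^{1/2}\varepsilon^{-3/2}$.

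Accordingly, for $T\ge1$ let $\mathcal F(n,T)$ be the set of $C^\infty$ functions on $\mathbb R^n$ with 1-Lipschitz Hessian and $f(0)-\inf f\le T$. Call $x$ *acceptable* if

$$(3.1)\qquad \|\nabla f(x)\|\le1,\qquad \nabla^2f(x)\succeq-I .$$

Convergence in $\mathcal F(n,T)$ means uniform convergence on compact sets of the function and of each derivative.

A *continuous method* is any sequence of continuous maps $x_1,x_2,\dots$ from $\mathcal F(n,T)$ to $\mathbb R^n$. Examples are gradient and momentum methods with continuous step size formulas, and Newton's method with a continuous positive definite modification of the Hessian. Any predetermined schedule of perturbations or restarts may be added. No restriction is placed on the work per iterate.

We study two numbers.

- $N(n,T)$ is the least $N$ such that some continuous method has, for every $f\in\mathcal F(n,T)$, an acceptable point among its first $N$ iterates.
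- $M(n,T)$ is the least number of cases of a *selection*, that is, a map assigning an acceptable point to each $f\in\mathcal F(n,T)$.

Selecting the first acceptable iterate shows that $M\le N$.

**Theorem (3.2):** There are absolute constants $c,C>0$ such that the following hold for $n\ge1$ and $T\ge1$.

(i) $\ (cT/n^4)^n\le M(n,T)\le N(n,T)\le(CT)^n$.

(ii) If $n\ge T^2$, then $\ 2^{\lfloor cT\rfloor}\le M(n,T)\le N(n,T)\le(2n+1)^{50T}$.

(iii) For every selection there are an $f\in\mathcal F(n,T)$ and a family of regions in $\mathbb R^n$, at mutual distance at least one, such that on every neighborhood of $f$ the selection takes values in all the regions. The number of regions can be taken at least $(cT/n^4)^n$, and at least $2^{\lfloor cT\rfloor}$ if $n\ge T^2$.

The upper bounds come from a simple iteration with radius $1/2$. At a point $x$ let $g=\nabla f(x)$ and $B=\nabla^2f(x)$, and let $\psi$ be as in (2.1). Let $a_1,\dots,a_n$ be the columns of the positive semidefinite part of $-B-\frac12I$. Define

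$$p_0=\operatorname{argmin}\{\psi(w)+\tfrac\mu2\|w\|^2:\|w\|\le\tfrac12\},\qquad \mu=\tfrac14+\max(1,-\lambda_1(B)),$$

$$p_{\pm i}=\pm\frac{a_i}{2\max\{\|a_i\|,\,1/(2\sqrt n)\}},\qquad i=1,\dots,n .$$

The problem defining $p_0$ is strictly convex. Thus all $2n+1$ steps are continuous functions of $(B,g)$.

**Algorithm (3.3):**

1) Let $x:=0$.
2) If $x$ is acceptable then STOP.
3) If $\lambda_1(B)\ge-1$, put $p:=p_0$. Otherwise choose $p$ among the $p_{\pm i}$ with $\|p\|=\frac12$ and $g^Tp\le0$.
4) Put $x:=x+p$ and go to 2.

**Lemma (3.4):** For $f\in\mathcal F(n,T)$, Algorithm (3.3) is well defined and stops after at most $48T+1$ steps.

**Proof:** Taylor's theorem gives
$$f(x+p)\le f(x)+\psi(p)+\tfrac16\|p\|^3,\qquad \|\nabla f(x+p)-g-Bp\|\le\tfrac12\|p\|^2 .$$

If $\lambda_1(B)<-1$ then $\sum\|a_i\|^2>1/4$, so the choice in step 3 is possible. The chosen step lies in the span of the eigenvectors with eigenvalues below $-1/2$. It therefore reduces $f$ by at least $1/16-1/48=1/24$.

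If $\lambda_1(B)\ge-1$ then $\mu=5/4$ and $\psi(p_0)\le-\frac58\|p_0\|^2$. Hence $f$ decreases by at least $\frac12\|p_0\|^2$, which is $1/8$ for a boundary step. An interior step satisfies $g+Bp_0=-\frac54p_0$, so the new gradient has norm at most $5/8+1/8$. The algorithm then either stops or takes a step of negative curvature.

Thus every two consecutive steps reduce $f$ by at least $1/24$. □

**Proof of the upper bounds in Theorem (3.2):** List all points reached from $0$ by at most $48T+1$ steps, with every possible choice among the $2n+1$ formulas at each step. Each listed point is continuous in $f$, and one of them is acceptable. There are at most $(2n+1)^{50T}$ of them. This proves the upper bound in (ii).

For (i), apply Lemma (3.4) to $512f(x/8)$. This produces a point $x^*$ with
$$\|x^*\|\le1537T,\qquad \|\nabla f(x^*)\|\le\tfrac1{64},\qquad \nabla^2f(x^*)\succeq-\tfrac18I .$$
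Fix a $\frac18$-net of the ball of radius $1537T$ with at most $(CT)^n$ points, and list $x+p_0$ for every $x$ in the net.

At a net point within $1/8$ of $x^*$ we have $B\succeq-\frac14I$, and $r=g+B(x^*-x)$ has norm at most $3/128$. Therefore
$$\|(B+\tfrac54I)^{-1}g\|=\|(B+\tfrac54I)^{-1}(r-B(x^*-x))\|\le\tfrac3{128}+\tfrac18<\tfrac12 .$$
So $p_0$ is interior, and $\|\nabla f(x+p_0)\|\le1$ as before. Also $\nabla^2f(x+p_0)\succeq-\frac34I$. Hence $x+p_0$ is acceptable. □

## 4. Slow Convergence of Continuous Iterations

In this section we construct families of functions with many wells, each of which can be opened or closed continuously. We begin by showing that a selection needs as many cases as there are wells. The argument is a form of the lemma of Knaster, Kuratowski, and Mazurkiewicz [8]. For a finite set $V$ write $S_V=\{t\in\mathbb R^V:t\ge0,\ \sum t_v=1\}$.

**Lemma (4.1):** Let $t\mapsto f_t$ be continuous from $S_V$ to $\mathcal F(n,T)$. Let $O_v$, $v\in V$, be subsets of $\mathbb R^n$ at mutual distance at least one. Suppose every acceptable point of $f_t$ lies in some $O_v$ with $t_v>0$. Then every selection needs at least $|V|$ cases. Moreover, for each selection there is a $t$ such that the selection takes values in every $O_v$ on every neighborhood of $f_t$.

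**Proof:** A continuous map of $S_V$ which sends each face into itself must take the barycenter as a value. Indeed, its restriction to the boundary is homotopic to the identity, and the boundary is not contractible. By normalization we obtain the following fact:

(4.2) If continuous functions $h_v\ge0$ on $S_V$ have no common zero, and $h_v(t)=0$ whenever $t_v=0$, then all the $h_v$ are positive at some point.

Let $A_v$ be the set of $t$ for which the point selected for $f_t$ lies in $O_v$. These sets partition $S_V$, and $t_v>0$ on $A_v$. Suppose the selection has $k$ cases, with preimages $C_1,\dots,C_k$ in $S_V$. Put
$$h_{iv}(t)=t_v\max\{0,\ \operatorname{dist}(t,C_i\setminus A_v)-\operatorname{dist}(t,C_i\cap A_v)\},$$
where the distance to the empty set is taken to be 2.

Continuity within case $i$ makes $C_i\cap A_v$ relatively open in $C_i$, so $h_{iv}>0$ on that set. For fixed $i$ and $t$, at most one $h_{iv}(t)$ is positive, since only one of the sets $C_i\cap A_v$ can be strictly nearest to $t$. Applying (4.2) to $h_v=\sum_ih_{iv}$ gives $k\ge|V|$.

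For the last assertion apply (4.2) to $h_v=t_v\max\{0,\rho-\operatorname{dist}(t,A_v)\}$ and let $\rho\to0$. By compactness the closures of the $A_v$ have a common point. □

It is convenient to construct the functions before normalizing them. Suppose $F\in C^\infty$ has an $L$-Lipschitz Hessian with $L\ge1$, and $F(0)-\inf F\le D$. For $0<\delta\le1$ put

$$(4.3)\qquad f(x)=L^2\delta^{-3}F(\delta x/L).$$

Then $f\in\mathcal F(n,T)$ whenever $T\ge DL^2\delta^{-3}$. An acceptable point of $f$ corresponds to a point where

$$(4.4)\qquad \|\nabla F\|\le\delta,\qquad \nabla^2F\succeq-\delta I .$$

Passing from $F$ to $f$ does not decrease distances between regions.

**Lemma (4.5):** The hypotheses of Lemma (4.1) can be met with $|V|\ge(cT/n^4)^n$, where $c>0$ is an absolute constant.

**Proof:** Let $V$ be a maximal set of points at mutual distance at least $9n$ in the ball of radius $D$ about the origin. Comparing volumes gives $|V|\ge(D/9n)^n$. Put
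$$\rho_v(x)=(1+\|x-v\|^2)^{1/2},\qquad F_t(x)=-\log\sum_vt_ve^{-\rho_v(x)} .$$
All derivatives of $F_t$ are jointly continuous in $(t,x)$. Since $F_t\ge1$ and $F_t(0)\le1+D$, we have $F_t(0)-\inf F_t\le D$.

Let $E$ denote the average over $v$ with weights proportional to $t_ve^{-\rho_v(x)}$. Along a line traversed at unit speed,
$$F_t'=E\rho',\qquad F_t''=E\rho''-\operatorname{Var}\rho',$$
$$F_t'''=E\rho'''-3\operatorname{Cov}(\rho',\rho'')+E(\rho'-E\rho')^3 .$$
Here $|\rho'|\le1$, $0\le\rho''\le1$, and $|\rho'''|\le3$. By polarization the Hessian is Lipschitz with an absolute constant $L\ge1$.

Let $O_v$ be the open ball of radius $4n$ about $v$. If $x$ lies in no $O_v$ with $t_v>0$, then
$$\operatorname{tr}\nabla^2F_t\le E\big(n\rho^{-1}-1+\rho^{-2}\big)+\|\nabla F_t\|^2\le-\tfrac{11}{16}+\|\nabla F_t\|^2 .$$
This is incompatible with (4.4) for $\delta=1/(4n)$. Now take $D=T\delta^3/L^2$ and apply (4.3). □

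The factor $n^4$ arises in part because negative curvature may be spread over many directions. To obtain an exponent proportional to $T$, we make the choice of a well through a chain of binary choices. Chains of coupled variables are familiar from lower bounds such as [1]. Here each link has exponentially many possible states, but at most three matter at any point. Define

$$\chi(y)=y+y^2,\qquad \omega(y)=\begin{cases}\exp\big(4-(y-\frac34)^{-1}\big),&y>\frac34,\\[2pt]0,&y\le\frac34 .\end{cases}$$

Both functions are smooth, and on $[0,1]$ they are nonnegative, nondecreasing, and convex. Also $\omega(1)=1$, $\omega'(1)=16$, $\omega(0.999)>1/2$, and $\omega''>0$ on $(\frac34,1]$. The next lemma describes a single link.

**Lemma (4.6):** There is an absolute constant $\eta\in(0,10^{-3}]$ with the following property. Let $e_1,\dots,e_m$, $m\le3$, be unit vectors with $|e_i^Te_j|\le\eta$ for $i\ne j$. Let $\alpha_i\in[0,1]$ and $\beta_i\in[0,4]$, with $\alpha=\max\alpha_i\ge1/512$. Put
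$$\Phi(z)=\sum_i\big[\alpha_i\chi(y_i)+\beta_i\omega(y_i)\big],\qquad y_i=(e_i^Tz)^2 .$$
Suppose $\|z\|=1$, and that $|\Phi'|\le\eta$ and $\Phi''\le\eta$ at $z$ along every great circle traversed at unit speed. Then for some $i$,
$$y_i>0.999\qquad\text{and}\qquad 3\alpha_i+16\beta_i>\alpha/2 .$$

**Proof:** We may restrict attention to the span of $z$ and the $e_i$, which has dimension at most four. The data then range over a compact set, and the conclusion is an open condition. Counterexamples with $\eta\to0$ would therefore give a counterexample with $\eta=0$, and it suffices to treat that case.

Complete the $e_i$ to an orthonormal basis. Put $\phi_i=\alpha_i\chi+\beta_i\omega$, with $\phi_i=0$ for any added basis vector. Let
$$\lambda=\sum_iy_i\phi_i'(y_i),\qquad d_i=\phi_i'(y_i)-\lambda .$$
The first and second order conditions on the sphere read
$$d_iz_i=0\ \text{ for all }i,\qquad \sum_i\big(d_i+2y_i\phi_i''(y_i)\big)w_i^2\le0\ \text{ for all }w\perp z .$$
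Take $w=e_i-z_iz$. The first condition gives $\sum_jd_jw_j^2=d_i$. Since every $\phi_j''$ is nonnegative,

$$(4.7)\qquad d_i+2y_i(1-y_i)^2\phi_i''(y_i)\le0 .$$

Thus every $d_i\le0$, and $\lambda\ge\alpha>0$. Choose $i$ with $y_i>0$. Then $d_i=0$, so $\phi_i'(y_i)=\lambda>0$, and this implies $\phi_i''(y_i)>0$. Now (4.7) forces $y_i=1$. Finally, $3\alpha_i+16\beta_i=\phi_i'(1)=\lambda\ge\alpha$. □

**Lemma (4.8):** If $n\ge T^2$, the hypotheses of Lemma (4.1) can be met with $|V|=2^{\lfloor cT\rfloor}$, where $c>0$ is an absolute constant.

**Proof:** The assertion is trivial when $\lfloor cT\rfloor=0$. Take a complete binary tree of depth $k\ge1$, and let $V$ be its set of leaves. Write $|u|$ for the level of a node $u$ and $u^-$ for its parent.

*The weights.* For $t\in S_V$ let $m_u$ be the largest $t_v$ over the leaves of the subtree rooted at $u$, divided by $\max_{v\in V}t_v$. Let $a_u$ be the point of $[0,1]$ nearest to $(k+1)m_u-(k-|u|)$. These weights are continuous in $t$ and have three properties:

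(a) The root has weight one.

(b) If $a_u>0$ and $u$ is not a leaf, then some child of $u$ has weight one.

(c) A leaf $v$ has $a_v>0$ only if $t_v>0$.

For (b), take a child with the same value of $m$ as $u$.

*The function.* Put $d=\lceil3k/\eta^2\rceil$. Assign a unit vector $e_u\in\mathbb R^d$ to each node, so that $|e_u^Te_v|\le\eta$ for distinct nodes on the same level. Such vectors exist: for normalized random sign vectors, Hoeffding's inequality bounds the probability of failure on a level by $4^ke^{-d\eta^2/2}<1$.

Fix a smooth nondecreasing function $\kappa$ which is zero on $[0,\frac12]$ and one on $[1,\infty)$. For $x\in\mathbb R^d$ put $\pi(x)=\kappa(\|x\|)x/\|x\|$, with $\pi(0)=0$. For $x=(x_1,\dots,x_k)\in(\mathbb R^d)^k$ define
$$y_u=\big(e_u^T\pi(x_{|u|})\big)^2,$$
with $y_u=1$ at the root. Distinct nodes on one level satisfy

$$(4.9)\qquad y_u+y_v\le1+\eta .$$

With $R(r)=r^2-4(1+r^2)^{1/2}$, let

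$$(4.10)\qquad F_t(x)=\sum_{j=1}^kR(\|x_j\|)-\sum_{|u|\ge1}a_u\,\omega(y_{u^-})\,\chi(y_u).$$

This function is smooth, and all its derivatives are jointly continuous in $(t,x)$.

*Bounds independent of $k$.* By (4.9), at most one node on each level has $y_u\ge3/4$. Near any given point, therefore, at most two terms per level survive in the second sum of (4.10).

The first three directional derivatives of $\pi$ have absolute bounds, as do the second and third of $R(\|\cdot\|)$. To see this, restrict to the plane spanned by the point and the direction. The terms on level $j$ involve only $x_{j-1}$ and $x_j$. Thus, for an absolute constant $K$, and with $h_0=0$,
$$|D^3F_t(x)[h,h,h]|\le K\sum_j(\|h_{j-1}\|+\|h_j\|)^3\le8K\|h\|^3 .$$
So the Hessian is Lipschitz with an absolute constant $L\ge1$. The same reasoning gives an absolute bound on its norm.

We have $R(0)=-4$ and $\min R=-5$. Each level contributes at most 4 to the second sum, and that sum vanishes at $x=0$. Hence $F_t(0)-\inf F_t\le5k$.

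*The radii.* Put $\delta=\eta/6$, and let $x$ satisfy (4.4) for $F_t$. We claim that

$$(4.11)\qquad 3/2<\|x_j\|<2\qquad\text{for every }j .$$

Vary $r=\|x_j\|$ along a ray, holding the other blocks fixed. The second sum in (4.10) is nondecreasing in $r$, and is constant for $r\le1/2$ and for $r\ge1$.

- If $r<1/2$, the second derivative of $F_t$ along the ray is $R''(r)<-1/2$.
- If $1/2\le r\le3/2$, the first derivative is at most $R'(r)<-1/10$.
- If $r\ge2$, the first derivative is $R'(r)>1/10$.

Each possibility contradicts (4.4), which proves (4.11).

*The directions.* Now vary $z=x_j/\|x_j\|$, holding its radius and the other blocks fixed. Up to an additive constant, $-F_t$ equals
$$\Phi(z)=\sum_{|v|=j}\big[\alpha_v\chi(y_v)+\beta_v\omega(y_v)\big],$$
where
$$\alpha_v=a_v\omega(y_{v^-}),\qquad \beta_v=\sum_{w^-=v}a_w\chi(y_w).$$
By (4.4) and (4.11), along great circles we have $|\Phi'|\le2\delta$ and $\Phi''\le4\delta+2\delta=\eta$. At most two of the $\alpha_v$ are nonzero, and at most one $\omega(y_v)$ is nonzero near $z$. Thus Lemma (4.6) applies on any level where $\max\alpha_v\ge1/512$.

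Call a level *good* if it contains a node $u$ with $y_u>0.999$ and $a_u>0$. Level zero is good by (a). Suppose level $j<k$ is good. By (b), $\max\alpha_v\ge1/2$ on level $j+1$. Lemma (4.6) supplies a node $v$ on that level with
$$y_v>0.999,\qquad 3\alpha_v+16\beta_v>1/4 .$$
If $a_v>0$, level $j+1$ is good.

If $a_v=0$, then $\beta_v>1/64$. In particular $v$ is not a leaf. Since $\chi(y)\le2y$, some child $w$ of $v$ has $a_wy_w>1/256$. Therefore $\alpha_w>1/512$, and Lemma (4.6) supplies a node on level $j+2$ with $y>0.999$. That node must be $w$, by (4.9) and the inequality $0.999+1/256>1+\eta$. So level $j+2$ is good.

It follows that level $k$ is good. By (c), the point $x$ lies in
$$O_v=\{x:\ y_v>0.999,\ \ 3/2<\|x_k\|<2\}$$
for a leaf $v$ with $t_v>0$. On $O_v$ we have $|e_v^Tx_k|>1.49$. On any other $O_w$, (4.9) gives $|e_v^Tx_k|<0.09$. These regions are thus at mutual distance greater than one.

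*Normalization.* Apply (4.3) with $k=\lfloor cT\rfloor$, where $c\le\min\{\eta/2,\ \delta^3/(5L^2)\}$. Then $5kL^2\delta^{-3}\le T$ and $kd\le T^2\le n$. Extend the functions and the regions to $\mathbb R^n$ by ignoring the remaining variables. □

Lemmas (4.1), (4.5), and (4.8) prove the lower bounds in Theorem (3.2) and also its part (iii). The proof of the theorem is complete.

We remark that the normalized Hessians are bounded by $4n$ in Lemma (4.5) and by an absolute constant in Lemma (4.8). On these same functions the gradient method with a fixed step size, which is continuous, reaches $\|\nabla f\|\le1$ in $O(nT)$ and $O(T)$ steps respectively. The additional cost is due to the second order condition.

## 5. Consequences for Implementation

An implementation may introduce discontinuity through an acceptance test, a line search, a pivot, or a choice of sign. It may also use random numbers. The following result treats all of these together.

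**Corollary (5.1):** Suppose a program draws at most $b$ random bits, makes at most $q$ two-way decisions by arbitrary tests, and produces at most $K$ points. Suppose each point is continuous in $f$ once the bits and the outcomes of the tests are fixed. If, for every $f\in\mathcal F(n,T)$, some point produced is acceptable with positive probability, then $K2^{b+q}\ge M(n,T)$. In particular, for $n\ge T^2$,
$$b+q+\log_2K\ge\lfloor cT\rfloor .$$

**Proof:** For each $f$ choose a successful string of bits and an acceptable point produced with it. Classify $f$ by that string, the outcomes of the tests, and the index of the point. This gives a selection with at most $K2^{b+q}$ cases. □

Thus, when $n\ge T^2$, a method producing a number of points polynomial in $T$ needs $\Omega(T)$ decisions or random bits in the worst case. Algorithm (3.3) makes $O(T)$ choices, each among at most $2n+2$ alternatives, and these can be encoded by $O(T\log(n+1))$ two-way decisions. Its amount of branching is therefore optimal up to the logarithmic factor.

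Theorem (2.2) applies in the same way to the computation of one step. However the iteration (5.10) of [17] is safeguarded, if the resulting deterministic program is built from continuous operations and tests and decreases every dense model that can be decreased, it must have at least $n+1$ execution paths. Another proposal in [17] is to simplify the model by a congruence. This transfers cases to the factorization.

**Corollary (5.2):** Suppose a map assigns to each symmetric $n\times n$ matrix $G$ a nonsingular $J$ such that $J^TGJ$ is tridiagonal. Then the map needs at least $(n+1)/3$ cases.

**Proof:** Suppose it has $k$ cases, and scale $J$ so that $\|J\|=1$. If the model $(G,g)$ admits a decrease, so does $(J^TGJ,J^Tg)$. Theorem (2.2)(ii) gives a decreasing step $w$ for the latter with at most three cases. Then $p=Jw$ is a decreasing step rule for dense models with at most $3k$ cases. Theorem (2.2)(i) gives $3k\ge n+1$. □

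## 6. Conclusions

The sensitivity observed in [17] belongs to the task of satisfying second order conditions, and a different deterministic method cannot remove it. For a single step, the number of cases is determined exactly by the treewidth of the sparsity graph. For a whole minimization in dimension $n\ge T^2$, every deterministic method has an objective near which it returns exponentially many well separated answers. A method with continuous iterates must, in the worst case, spend exponentially many of them.

These are worst case results in exact arithmetic. They do not say how often the difficulty occurs in applications, and they are consistent with the success of methods that draw fresh random perturbations as they proceed.

Two quantitative questions remain. The exponents in Theorem (3.2)(ii) differ by a factor of order $\log n$. Also, we have not determined whether the bound $2^{\Omega(T)}$ already holds when $n$ is proportional to $T$.
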